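# Beating the Estimation Rate in Conditional Generation: Sharp Trade-offs with Estimation Accuracy and Memorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Fu, Yang, Wang and Chen (2024) proved that a conditional diffusion model learns a $\beta$-Hölder conditional density at the total variation rate $n^{-\beta/(2\beta+D)}$, where $D$ is the joint dimension of sample and prompt. From this they derived the same rate for the expected reward of a generated sample. The second guarantee depends only on the law of the sample averaged over the training data, so minimax lower bounds for estimation do not apply to it. We determine how far it can be improved, and at what cost, for every $\beta>0$. A model that estimates at the optimal rate cannot improve it beyond logarithms. Giving up estimation accuracy raises the exponent along an explicit line, at most to $\beta/D$. Any further gain forces the model to reproduce training pairs, and we find the exact exponent as a function of the distance at which it does so. For scalar prompts and samples in $\mathbb R^d$, the final limit is $n^{-\min\{\beta,\,2+3(\beta-2)/(d+3),\,3\}}$. Without a lower bound on the density, the limit changes for every $\beta>2$, and we determine it as well.

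## 1 Introduction

A conditional generative model is trained on $n$ pairs $(X_i,Y_i)\in\mathbb R^d\times[0,1]^k$. Given a prompt $y^\star$, it returns a distribution $\hat P$ and a sample $\hat X\sim\hat P$. Fu et al. (2024) analyze diffusion models trained with classifier-free guidance. When the conditional density is a Gaussian density times a $\beta$-Hölder function bounded away from zero, their Theorem 4.2 bounds the expected total variation error of $\hat P$, averaged over prompts, by $\tilde O(n^{-\beta/(2\beta+D)})$, where $D=d+k$.

Their Proposition 5.2 applies this analysis to reward-directed generation. Its proof compares the expected reward of $\hat X$ with that of a true conditional sample, and uses only that the reward is bounded. This comparison is linear in $\hat P$. Fluctuations of $\hat P$ across training sets cancel in it, although they account for the estimation lower bound.

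Without prompts, the comparison is trivial, because a randomly chosen training point has exactly the right law. With a continuous prompt, no training point carries the label $y^\star$. Nor can one extrapolate freely from nearby labels, since a sampler cannot assign negative weights. This leaves two questions.

> *How accurate can the law of a conditionally generated sample be?*
>
> *What must a model give up to beat the estimation rate?*

We answer both at the level of exponents, under the assumptions of Fu et al.

- **Accurate estimators cannot do better** (Theorem 3.1). If the estimation error is at most $n^{-a}$, the best exponent for the generated law is $(1-2a)\beta/D$, capped at the unconstrained limit. In particular, the exponent of Fu et al. is sharp for every model that satisfies their estimation guarantee.
- **Beyond $\beta/D$, accuracy requires copying** (Theorem 3.2). We find the optimal exponent among models that rarely generate within distance $\rho$ of a training pair, across the range of $\rho$ in which this restriction matters. The end of this curve is the unconstrained limit, which has three regimes in $\beta$.
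- **Zeros of the density change the limit** (Theorem 4.1). Under the weaker assumption of Fu et al., the optimal exponent stops growing at $\beta=2$. It resumes growing only if $k\ge5$.

### 1.1 Related Work

**Distribution estimation.** Oko et al. (2023) proved minimax rates for unconditional diffusion models. Fu et al. (2024) and Tang et al. (2024) treat conditional models, and Li et al. (2022) give minimax rates for conditional densities in total variation. These works measure the error of $\hat P$ given the training set.

**Sampling without learning.** The gap between sampling and learning underlies sample amplification (Axelrod et al., 2020, 2022) and private sampling (Raskhodnikova et al., 2021). Kalavasis et al. (2026) note that conditioning on the training set is what excludes memorization. The closest work on copying is *Copying Up to Coincidence* (2026), which bounds the bias of generators under a cap on copying, using randomly perturbed cells. To our knowledge, the exponents for continuous prompts in Theorems 3.2 and 4.1 are new.

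**Bias and variance.** Low (1995) and Derumigny and Schmidt-Hieber (2023) proved that small bias forces large fluctuations. Part (a) of Theorem 3.1 adapts their change-of-expectation argument to integrated total variation. The other lower bounds need different arguments, because they place no restriction on fluctuations.

**Ideas used in the proofs.** Our samplers start from nearest-neighbor resampling (Lall and Sharma, 1996; Sen et al., 2017). They apply a multiplicative bias correction in the spirit of Jones et al. (1995), realized by randomized acceptance as in Bernoulli factories (Keane and O'Brien, 1994). Truncating products of multiscale estimators goes back to Kerkyacharian and Picard (1996) and Robins et al. (2008). Patschkowski and Rohde (2016) exploit the reduced variance near zeros of a density.

### Paper Organization

Section 2 defines the model and the error criteria. Section 3 states the two trade-offs and outlines their proofs. Section 4 removes the density lower bound, and Section 5 returns to reward-directed generation. Complete proofs are in Appendices A–C.

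### Notation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_1$ for the total variation norm of a signed measure, so $\mathrm{TV}(P,Q)=\frac12\|P-Q\|_1$. Constants $c,C>0$ depend on the model class and on the distance from $y^\star$ to the boundary. The sample size $n$ is large, $\tilde O$ hides powers of $\log n$, and $L=\lceil\log^2n\rceil$. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$, uniformly over the class.

## 2 Preliminaries

**Data.** The pairs $Z_i=(X_i,Y_i)$ are i.i.d., and $d,k\ge1$. The labels have a density $\pi$ on $[0,1]^k$ that lies between two positive constants. Our learners do not use $\pi$, and our lower bounds hold when it is known. Given $Y_i=y$, the point $X_i$ has density $p(\cdot|y)$. We fix an interior prompt $y^\star$ and write $P^\star=P(\cdot|y^\star)$.

**Hölder classes.** Let $\ell=\lceil\beta\rceil-1$. The norm $\|f\|_\beta$ on $\mathbb R^d\times[0,1]^k$ is the sum of the sup norms of the derivatives of order at most $\ell$ and the $(\beta-\ell)$-Hölder seminorms of those of order $\ell$. Let $\varphi$ be a centered isotropic Gaussian density on $\mathbb R^d$, and write $\varphi(A)=\int_A\varphi$. Fix $c_0\in(0,1)$, and fix $B$ larger than a constant depending on $d,k,\beta,\varphi$.

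**Assumption 2.1** (class $\mathcal P_1$). $\|p\|_\beta\le B$ and $p(x|y)\le B\varphi(x)$.

**Assumption 2.2** (class $\mathcal P_2$). $p(x|y)=\varphi(x)f(x,y)$, where $\|f\|_\beta\le B$ and $f\ge c_0$.

Up to normalization, these are Assumptions 3.1 and 3.3 of Fu et al.

**Three criteria.** A *learner* is any measurable rule that maps the data and the prompt to a probability measure $\hat P$. With suprema over the class under consideration, define

$$
\mathrm{Est}=\sup_p\mathbb E\,\mathrm{TV}(\hat P,P^\star),\qquad
\mathrm{Gen}=\sup_p\mathrm{TV}(\mathbb E\hat P,P^\star),
$$

$$
\mathrm{Copy}_\rho=\sup_p\mathbb E\,\#\{i:|Z_i-(\hat X,y^\star)|\le\rho\}.
$$

The measure $\mathbb E\hat P$ is the law of $\hat X$, and $\mathrm{Gen}\le\mathrm{Est}$. For a fresh draw from $P^\star$, the expected count in $\mathrm{Copy}_\rho$ is of order $n\rho^D$. A count bounded away from zero at $\rho\ll n^{-1/D}$ therefore indicates memorization.

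For a distribution $\nu$ of prompts, $\mathrm{Est}_\nu$ and $\mathrm{Gen}_\nu$ are defined by integrating over $y^\star\sim\nu$ inside the supremum.

**Optimal exponents.** We call $e$ the *optimal exponent* under a constraint if both of the following hold:

- some learner obeying the constraint has $\mathrm{Gen}=\tilde O(n^{-e})$;
- every learner obeying the constraint has $\mathrm{Gen}\ge n^{-e-o(1)}$.

## 3 Sharp Trade-offs for Conditional Generation

This section concerns $\mathcal P_2$. For $1/D<s\le1/k$, set

$$
e(s)=\min\Big\{\beta s,\ \ 2s+\frac{(\beta-2)(1+2s)}{D+2},\ \ 1+\frac2k\Big\},\qquad e_\star=e(1/k).
$$

### 3.1 Generation by an Accurate Estimator

**Theorem 3.1.** Let $\beta>0$.

(a) Let $\nu$ be the point mass at $y^\star$ or the label distribution, and let $n^{-\beta/(2\beta+D)}\le\varepsilon\le L^{-2}$. Every learner with $\mathrm{Est}_\nu\le\varepsilon$ satisfies

$$
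\mathrm{Gen}_\nu\ge c\,(nL\varepsilon^2)^{-\beta/D}.
$$

(b) For $0<a<\beta/(2\beta+D)$, the optimal exponent under the constraint $\mathrm{Est}\le n^{-a}$ is

$$
\min\{(1-2a)\beta/D,\ e_\star\}.
$$

The lower bounds are proved in Appendix A and the upper bound in Appendix B.

**Relation to Fu et al. (2024).** In part (a), take $\nu$ to be the label distribution and $\varepsilon=n^{-\beta/(2\beta+D)}\log^An$. Any learner satisfying the conclusion of their Theorem 4.2 uniformly over $\mathcal P_2$ then has $\mathrm{Gen}_\nu\ge n^{-\beta/(2\beta+D)}/\mathrm{polylog}(n)$. For such a learner, no sharper analysis can give a better exponent for general bounded rewards.

### 3.2 Generation without Copying

**Theorem 3.2.** There is a constant $\kappa_0>0$ with the following property. For $1/D<s\le1/k$ and $\rho=n^{-s}$, the optimal exponent under the constraint $\mathrm{Copy}_\rho\le\kappa_0$ is $e(s)$. It is attained by a learner with $\mathrm{Copy}_\rho\to0$. With no constraint, the optimal exponent is

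$$
e_\star=\min\Big\{\frac\beta k,\ \ \frac2k+\frac{(\beta-2)(k+2)}{k(d+k+2)},\ \ 1+\frac2k\Big\}.
$$

The lower bounds are proved in Appendix A and the upper bounds in Appendix B.

**Where memorization begins.** For $\beta\le D$, the curves of Theorems 3.1 and 3.2 meet at $\beta/D$, as $a\downarrow0$ and $s\downarrow1/D$. For any $\beta$, a learner that beats $n^{-\beta/D}$ by a polynomial factor has $\mathrm{Copy}_\rho>\kappa_0$ at a radius where a fresh sample has a polynomially small count.

**Three regimes.** For $\beta\le2$, the limit $n^{-\beta/k}$ does not depend on $d$. For $\beta>2$, more smoothness still helps, but the slope of the exponent is multiplied by $(k+2)/(d+k+2)$. The exponent finally saturates at $1+2/k$. This ceiling comes from the Gaussian tail, where a region of mass just below $1/n$ rarely contains a second observation with which to correct the first.

### 3.3 Proof Overview

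- *A one-sided change of measure.* Suppose two models have one-observation likelihood ratio at least $1-\omega(z)$, with $0\le\omega\le1$. Since $\prod_i(1-\omega(Z_i))\ge1-\sum_i\omega(Z_i)$, every learner satisfies

$$
\mathbb P'(\hat X\in A)\ \ge\ \mathbb P(\hat X\in A)-\mathbb E\Big[\mathbf 1\{\hat X\in A\}\sum_i\omega(Z_i)\Big].\tag{1}
$$

  Only the negative part of a perturbation appears, however large its positive part is.

- *The hard perturbation.* We add a paraboloid of width $b$ and height $b^\beta$ that dips below zero only on a ball of radius about $\rho$. The depth of the dip is about $\rho^2b^{\beta-2}$. By (1), a learner can follow the dip in only two ways. It can react to observations inside the ball, which is copying. Or it can react to the change in normalization, which is worth $b^\beta\cdot nb^D$. Balancing gives $b^{D+2}\asymp\rho^2/n$.

- *The matching sampler.* We resample a point with a nearby label and displace it by a distance of about $r$. The remaining bias is $r^2$ times second derivatives of $f$, and we remove it through an acceptance probability. Only the mean of that probability matters, so its noise may be of constant order. We can therefore estimate derivatives at bandwidths where most windows are empty. One observation moves the acceptance probability by $r^2/(nb^{D+2})$, which gives the same balance.

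## 4 Removing the Density Lower Bound

**Theorem 4.1.** Over $\mathcal P_1$, the optimal exponent with no constraint is

$$
e_1=\begin{cases}\beta/k,&\beta\le2,\\[3pt] \max\Big\{\dfrac2k,\ \dfrac{\beta}{2\beta+D-2}\Big\},&\beta>2.\end{cases}
$$

The proof is in Appendix C.

**A plateau.** For $k\le4$, the exponent equals $2/k$ for all $\beta\ge2$. For $k\ge5$, the plateau ends at $\beta=2(D-2)/(k-4)$. The hard densities vanish quadratically at the prompt.

**The two assumptions differ.** We have $e_1=e_\star$ for $\beta\le2$ and $e_1<e_\star$ for all $\beta>2$. Thus the lower bound on $f$ changes the optimal rate for the generated law exactly when $\beta>2$.

## 5 Application to Reward-Directed Generation

By the dual form of total variation,

$$
2\,\mathrm{Gen}=\sup_p\sup_{|R|\le1}\big|\mathbb E R(\hat X)-\mathbb E_{P^\star}R\big|.
$$

Our theorems therefore give the optimal reward guarantees for a learner that does not know the bounded reward $R$. For a scalar prompt, they read as follows.

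| Class and constraint | Optimal exponent | Value at $d=97,\ \beta=4$ |
|---|---|---|
| $\mathcal P_2$, optimal estimation rate | $\beta/(2\beta+d+1)$ | $0.038$ |
| $\mathcal P_2$, no copying, $s\downarrow1/D$ | $\min\{\beta/(d+1),3\}$ | $0.041$ |
| $\mathcal P_2$, no constraint | $\min\{\beta,\,2+\frac{3(\beta-2)}{d+3},\,3\}$ | $2.06$ |
| $\mathcal P_1$, no constraint | $\min\{\beta,2\}$ | $2$ |

In high dimension there is much room above the exponent of Fu et al., and almost all of it requires memorization.

**Realization by a backward process.** Each of our learners can be run as a diffusion sampler by using the exact score of the diffused measure $\hat P$. Start from $N(0,I)$ at time $T$ and stop at time $t_0$. Our measures $\hat P$ are mixtures of $\varphi$ and measures on the ball of radius $L$, so initialization costs $\tilde O(e^{-T/2})$. The forward kernel contracts total variation and moves $P^\star$ by $\tilde O(t_0^{(\beta\wedge1)/2})$ plus a negligible term. Hence $T=A\log n$ and $t_0=n^{-A}$, with $A$ large, preserve the bounds on $\mathrm{Gen}$ and $\mathrm{Est}$.

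**Scope.** We do not claim that the network trained by Fu et al. attains the faster rates. Our lower bounds range over the whole Hölder class and all bounded rewards. They do not assume that the label is a noisy measurement of the reward being evaluated.

## 6 Conclusion

The rate $n^{-\beta/(2\beta+D)}$ for the law of a generated sample is optimal among rate-optimal estimators, and it is far from optimal among all samplers. We have determined the exponents in between, first against estimation error and then against copying distance. We have not determined the constrained curves over $\mathcal P_1$, or the unconstrained and copying exponents at boundary prompts.

# Appendix

Throughout, we translate the labels so that $y^\star=0$.

## A Lower Bounds in Theorems 3.1 and 3.2

### A.1 Key Steps and Common Construction

Section A.2 proves Theorem 3.1(a). Section A.3 gives the first two terms of $e(s)$ and of $e_\star$, and Section A.4 gives the third. Together they also yield the lower bound in Theorem 3.1(b).

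For a model indexed by $\theta$, put $\Phi_\theta=\mathbb E_\theta\hat P$ and $\mathrm{err}_A(\theta)=|\Phi_\theta(A)-P^\star_\theta(A)|$. Over disjoint sets $A$, these errors sum to at most $2\,\mathrm{Gen}$.

Fix a smooth $\xi:\mathbb R^D\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]^D$ and is supported in $(-\frac12,\frac12)^D$. Pack $\lfloor1/b\rfloor^d$ disjoint cubes $A_j$ of side $b$ into $[0,1]^d$. Call their centers $x_j$, and put $u_j(x,y)=(x-x_j,y)/b$. For a function $g$, define

$$
p[g](x|y)=\varphi(x)\Big(1+g(x,y)-\int\varphi(x')g(x',y)\,dx'\Big).
$$

In A.2 and A.3, $g$ is a sum of disjointly supported, uniformly smooth bumps of width $b$ and amplitude $\tau=c_1b^\beta$. For a small constant $c_1$, we then have $p[g]\in\mathcal P_1\cap\mathcal P_2$ and $\frac12\le p[g]/\varphi\le2$.

### A.2 Proof of Theorem 3.1(a)

For a small constant $\kappa\in(0,1)$, let $b^D=\kappa^2/(nL\varepsilon^2)$. The conditions on $\varepsilon$ give $nb^D\ge L$ and $\tau\le\varepsilon$. Hence

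$$
t:=\tau\sqrt{Lnb^D}=\kappa\tau/\varepsilon\le1.
$$

Choose disjoint label cubes of side $b$, with centers $y_l$, whose concentric cubes of side $b/2$ carry total $\nu$-mass at least $c$. For binary $\theta$, consider $p_\theta=p[g_\theta]$ with

$$
g_\theta(x,y)=\tau\sum_{j,l}\theta_{jl}\,\xi\big((x-x_j,y-y_l)/b\big).
$$

Fix a prompt $y$ in the inner cube around $y_l$. Let $\theta'$ be obtained from $\theta$ by switching $\theta_{jl}$ from $0$ to $1$. This raises $P(A_j|y)$ by at least $c\tau b^d$.

Under $p_\theta$, the variable $\zeta=p_{\theta'}/p_\theta-1$ has mean zero, $|\zeta|\le C\tau$ and $\mathbb E\zeta^2\le C\tau^2b^D$. Let $\Lambda=\prod_i(1+\zeta(Z_i))$. By Bernstein's inequality, with probability at least $1-2e^{-L}$,

$$
|\log\Lambda|\le C\big(\tau\sqrt{Lnb^D}+\tau L+n\tau^2b^D\big)\le Ct.
$$

Also $\mathbb E_\theta\Lambda^2\le e^{Cn\tau^2b^D}\le C$.

Put $T=\hat P(A_j|y)-P_\theta(A_j|y)$, so $|T|\le1$. Measuring errors at the prompt $y$, and using Cauchy–Schwarz on the exceptional event, we get

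$$
c\tau b^d-\mathrm{err}_{A_j}(\theta)-\mathrm{err}_{A_j}(\theta')\le\mathbb E_\theta[T(\Lambda-1)]\le Ct\,\mathbb E_\theta|T|+Ce^{-L/2}.
$$

Average over $\theta$, sum over $j$, and integrate over $y$. Up to a negligible term,

$$
c\tau\le C\,\mathrm{Gen}_\nu+Ct\,\mathrm{Est}_\nu\le C\,\mathrm{Gen}_\nu+C\kappa\tau.
$$

Taking $\kappa$ small gives $\mathrm{Gen}_\nu\ge c\tau$. ∎

### A.3 The Copying Inequality

**Proposition A.1.** There are constants $\kappa_0,b_0>0$ with the following property. If

$$
0<\rho\le b\le b_0,\qquad nb^{D+2}\le\kappa_0\rho^2,\qquad \mathrm{Copy}_\rho\le\kappa_0,
$$

then $\mathrm{Gen}\ge c\rho^2b^{\beta-2}$. This holds over either class.

*Proof.* **Step 1 (a prior on quadratics).** For $\vartheta=(\vartheta^0,\vartheta^1,\vartheta^2)\in\mathbb R\times\mathbb R^d\times\mathbb R$ and $u=(u_x,u_y)$, let

$$
\Pi_\vartheta(u)=\vartheta^0+\langle\vartheta^1,u_x\rangle+\vartheta^2|u|^2.
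$$

Take the $\theta_j$ independent and uniform on $[-1,1]^{d+2}$, and set $p_\theta=p\big[\tau\sum_j(\xi\Pi_{\theta_j})\circ u_j\big]$.

**Step 2 (one direction for each test set).** Partition each cube $x_j+[-b/4,b/4]^d$ into equal cubes $A$ of diameter at most $\rho/2$. Over all $j$, their total $\varphi$-mass is at least $c$.

For such an $A\subset A_j$ with center $x_A$, put $\eta=(\rho/2b)^2$ and

$$
\Pi_A(u)=\tfrac1{2d}\big(|u-u_j(x_A,0)|^2-\eta\big).
$$

Its coefficient vector $v_A$ lies in $[-\frac12,\frac12]^{d+2}$. Suppose that $\theta_j$ also lies in this cube, and obtain $\theta'$ by adding $v_A$ to $\theta_j$. Then

$$
\frac{p_{\theta'}-p_\theta}{\varphi}=\tau(\xi\Pi_A)\circ u_j-m_A(y),\qquad
-C\tau\eta b^d\le m_A(y)\le C\tau b^d\,\mathbf 1\{|y|_\infty\le b\}.
$$

The lower bound on $m_A$ uses $\Pi_A\ge-\eta$.

On $A\times\{0\}$ we have $\xi\circ u_j=1$ and $\Pi_A\circ u_j\le-3\eta/(8d)$. For small $b_0$, it follows that

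$$
P^\star_{\theta'}(A)\le P^\star_\theta(A)-c\tau\eta\,\varphi(A).
$$

Moreover, $p_{\theta'}/p_\theta\ge1-\omega$, where

$$
\omega(z)=C\tau\eta\,\mathbf 1\{|z-(x_A,0)|\le\rho/2\}+C\tau b^d\,\mathbf 1\{|y|_\infty\le b\}\le1.
$$

Let $N_\rho$ count the pairs within distance $\rho$ of $(\hat X,0)$, and let $N'$ count the labels with $|Y_i|_\infty\le b$. If $\hat X\in A$, every pair counted by the first indicator is counted by $N_\rho$. Inequality (1) therefore gives

$$
c\tau\eta\,\varphi(A)\le\mathrm{err}_A(\theta)+\mathrm{err}_A(\theta')+C\tau\,\mathbb E_\theta\big[\mathbf 1\{\hat X\in A\}(\eta N_\rho+b^dN')\big].
$$

**Step 3 (averaging).** Integrate over the event $\theta_j\in[-\frac12,\frac12]^{d+2}$, which has prior probability $2^{-d-2}$. The shift $\theta\mapsto\theta'$ preserves volume and maps this event into the support of the prior. So each term on the right is at most its full prior mean. Summing over all $A$ and using $\mathbb EN'\le Cnb^k$ gives

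$$
c\tau\eta\le4\,\mathrm{Gen}+C\tau\eta\,\mathrm{Copy}_\rho+C\tau nb^D.
$$

For small $\kappa_0$, the last two terms total at most half of the left side. ∎

**Consequences.** Let $\rho=n^{-s}$ with $s>1/D$. Both $b=\rho$ and $b=(\kappa_0\rho^2/n)^{1/(D+2)}$ are admissible for large $n$. They give the first two terms of $e(s)$.

Every learner satisfies $\mathrm{Copy}_\rho\le\mathbb E\#\{i:|Y_i|\le\rho\}\le Cn\rho^k$. The constraint is therefore automatic for $\rho=cn^{-1/k}$ with $c$ small. This gives the first two terms of $e_\star$ with no constraint.

### A.4 The Gaussian Tail

**Proposition A.2.** Over $\mathcal P_2$, every learner has $\mathrm{Gen}\ge n^{-1-2/k-o(1)}$.

*Proof.* Fix $\delta>0$, and put $\tau=n^{-1-\delta}$ and $\eta=\tau^{2/k}$. Let $\psi(x)\in[0,1]$ be a translate of a fixed smooth step function of $x_1$. It vanishes for $x_1\le u-1$ and equals $1$ on $A=\{x_1\ge u\}$. Choose $u$ so that $\int\varphi\psi=\tau$. Then $u=O(\sqrt{\log n})$, and hence $\varphi(A)=\tau n^{-o(1)}$.

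For $0\le t\le1$, define

$$
f_t(x,y)=1+t\,\frac{\psi(x)-\tau}{1-\tau}\,\big(|y|^2-\eta-1\big).
$$

Each $\varphi f_t(\cdot,y)$ integrates to one. For $t\le t_*$, a small constant, $\varphi f_t$ belongs to $\mathcal P_2$. Define the polynomial

$$
R(t)=\int\hat P(A)\prod_{i=1}^n\varphi(x_i)f_t(x_i,y_i)\pi(y_i)\,dx_i\,dy_i\ -\ \varphi(A)\big(1-t(1+\eta)\big).
$$

On $[0,t_*]$, the last term is the true probability of $A$, so $|R|\le\mathrm{Gen}$ there.

At $t=1$, we have $f_1\ge-\eta\psi\,\mathbf 1\{|y|^2\le\eta\}$. The signed measure $\varphi f_1\pi$ thus has negative mass $\mu\le C\tau\eta^{1+k/2}=C\tau^2\eta$. Its $n$-fold product has negative mass $\frac12((1+2\mu)^n-1)\le2n\mu$. Since $0\le\hat P(A)\le1$,

$$
R(1)\ge\varphi(A)\eta-Cn^{-\delta}\tau\eta\ge\tfrac12\varphi(A)\eta.
$$

For $j\ge2$, the coefficient of $t^j$ in $R$ is at most $\binom nj(C\tau)^j\le(Cn^{-\delta})^j$ in absolute value. So there is a degree $N$, depending only on $\delta$ and $k$, such that $R$ is within $o(\varphi(A)\eta)$ of a polynomial of degree $N$ on $[0,1]$.

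For polynomials of degree $N$, the sup norms on $[0,t_*]$ and $[0,1]$ are equivalent. Hence

$$
\mathrm{Gen}\ge c_\delta\,\varphi(A)\eta=n^{-(1+\delta)(1+2/k)-o(1)}.
$$

As $\delta$ is arbitrary, the claim follows. ∎

## B Upper Bounds in Theorems 3.1 and 3.2

### B.1 Key Steps and Supporting Lemmas

We first reduce the problem to constructing a nonnegative random measure with the right mean. We then construct its density point by point, which allows different rules in different regions.

Split the data into $L$ groups. Split each group into $L+1$ blocks of size $m=\lfloor n/(L(L+1))\rfloor$, and put $h=(L/m)^{1/k}=\tilde O(n^{-1/k})$. We will use the Gaussian estimate $\varphi(\{\varphi<t\})\le Ct\log^{d/2}(1/t)$ for small $t$.

**Lemma B.1** (Rejection). Suppose that one group yields a nonnegative random measure $\hat\mu$ of mass at most a constant $M\ge1$, with $\|\mathbb E\hat\mu-P^\star\|_1\le\delta\le\frac12$. Let $\hat\mu_1,\dots,\hat\mu_L$ be its copies from the $L$ groups. Then there is a learner with $\hat P\le\sum_j\hat\mu_j+\varphi$ such that, up to negligible terms,

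$$
\mathrm{TV}(\mathbb E\hat P,P^\star)\le\delta,\qquad \mathbb E\,\mathrm{TV}(\hat P,P^\star)\le2\,\mathbb E\|\hat\mu-P^\star\|_1.
$$

*Proof.* In round $j$, stop with probability $\|\hat\mu_j\|_1/M$ and draw from the normalized $\hat\mu_j$. If no round stops, draw from $\varphi$.

Let $q=\mathbb E\|\hat\mu\|_1\ge\frac12$. The fallback has probability $(1-q/M)^L$, which is negligible. By independence, the output conditional on stopping has law $\mathbb E\hat\mu/q$. This is within $2\delta$ of $P^\star$ in $\|\cdot\|_1$.

Round $j$ is reached with probability $(1-q/M)^{j-1}$, independently of $\hat\mu_j$. Summing over rounds gives, up to a negligible term,

$$
\mathbb E\|\hat P-P^\star\|_1\le q^{-1}\,\mathbb E\big\|\hat\mu-\|\hat\mu\|_1P^\star\big\|_1\le4\,\mathbb E\|\hat\mu-P^\star\|_1.\qquad∎
$$

**Lemma B.2** (Label weights). Let $h\le b\le2/L$. Except with negligible probability, the labels of one block determine the following weights.

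(a) Weights $v_i\ge0$, supported on $|Y_i|\le h$, with $\sum_iv_i=1$ and $\sum_iv_iY_i=0$.

(b) For each multi-index $|\alpha|\le\ell$, weights $w_i^\alpha$ supported on at most $Cmb^k$ labels with $|Y_i|\le b$. They satisfy $|w_i^\alpha|\le C/(mb^k)$ and $\sum_iw_i^\alpha(Y_i/b)^{\alpha'}=\mathbf 1\{\alpha=\alpha'\}$ for all $|\alpha'|\le\ell$.

*Proof.* (a) Except with probability $Ce^{-cL}$, each open orthant contains a label of norm at most $h$. No hyperplane through the origin has all these labels strictly on one side. Hence the origin lies in their convex hull.

(b) Fix nodes in the open unit ball at which interpolation by polynomials of degree at most $\ell$ is uniquely solvable. Surround them by small disjoint balls, so that the inverse Vandermonde matrix stays bounded for any choice of one point per ball. After scaling by $b$, each ball contains at least $cmb^k$ labels, except with probability $Ce^{-cL}$. Form $\lceil cmb^k\rceil$ disjoint sets of nodes from these labels, and average their interpolation weights. ∎

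On the exceptional events, we set all weights to zero. Fix bounded kernels $K_\alpha$, supported in the unit ball of $\mathbb R^d$, with $\int K_\alpha(z)z^{\alpha'}dz=\mathbf 1\{\alpha=\alpha'\}$ for $|\alpha|,|\alpha'|\le\ell$. For $\alpha=(\alpha_x,\alpha_y)$ with $|\alpha|\le\ell$, put $f_\alpha(x)=\partial^\alpha f(x,0)/\alpha!$ and

$$
\hat c_\alpha(x,b)=\sum_iw_i^{\alpha_y}\,\frac{K_{\alpha_x}((X_i-x)/b)}{b^d\,\varphi(X_i)}.
$$

**Lemma B.3** (Taylor coefficients). Let $p\in\mathcal P_2$, $|x|\le L$ and $h\le b\le2/L$, and put $\sigma^2=1/(m\varphi(x)b^D)$. Then $E_\alpha=\hat c_\alpha(x,b)-b^{|\alpha|}f_\alpha(x)$ satisfies

$$
|\mathbb EE_\alpha|\le Cb^\beta,\qquad \mathbb E|E_\alpha|\le C(b^\beta+\sigma).
$$

For each fixed $c'>0$, except with negligible probability,

$$
|E_\alpha|\le Cb^\beta+c'\max\{1,L\sigma^2\}.
$$

*Proof.* Given good labels, the mean of $\hat c_\alpha$ is $\sum_iw_i^{\alpha_y}\int K_{\alpha_x}(z)f(x+bz,Y_i)\,dz$. Taylor expansion at $(x,0)$ shows that this equals $b^{|\alpha|}f_\alpha(x)+O(b^\beta)$.

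Since $b|x|\le2$, we have $\varphi(X_i)\asymp\varphi(x)$ in every nonzero summand. The summands are conditionally independent and bounded by $C\sigma^2$, and their variances total at most $C\sigma^2$. The remaining claims follow from Cauchy–Schwarz and Bernstein's inequality. ∎

### B.2 The Corrected Resampler

Let $H_r$ be the uniform density on the shell $\{r<|z|\le2r\}\subset\mathbb R^d$. From the first block of a group, form

$$
G_r(x)=\sum_iv_i\,H_r(x-X_i)/\varphi(X_i).
$$

Put $\gamma=(\beta-2)/(D+2)$ and $S=\{x:m\varphi(x)\ge L^{D+1}\}$.

**Proposition B.4.** Let $h\le r\le n^{-1/D}$. One group yields a random function $g_r$ with $0\le g_r\le2G_r\mathbf 1\{|x|\le L\}$ such that, for $|x|\le L$,

$$
|\mathbb Eg_r(x)-f(x,0)|=\begin{cases}O(r^{\beta\wedge2}),&\beta\le2\text{ or }x\notin S,\\[2pt] \tilde O\big(r^\beta+r^2\,(r^2/(n\varphi(x)))^{\gamma}\big),&\beta>2\text{ and }x\in S.\end{cases}
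$$

The pointwise bound on $g_r$ implies $\varphi g_r\le C\sum_iv_iH_r(\cdot-X_i)$. In particular, $\int\varphi g_r\le C$ and $\mathbb Eg_r\le2B$.

*Proof.* **Step 1 (the uncorrected mean).** Condition on good labels in the first block. Then

$$
\mathbb EG_r(x)=\bar f:=\int f\big((x,0)+u\big)\,Q(du)\in[c_0,B],\qquad Q=H_r\otimes\sum_iv_i\delta_{Y_i}.
$$

The probability measure $Q$ is centered and supported on $|u|\le3r$. Hence $\Delta=f(x,0)-\bar f$ is $O(r^{\beta\wedge2})$. In the first case of the proposition, take $g_r=G_r$.

In the second case, we construct $W\in[0,2]$ from the other $L$ blocks, with mean close to $1+\Delta/\bar f$, and take $g_r=G_rW$. The two factors are conditionally independent.

**Step 2 (estimates at dyadic scales).** Put $q_\alpha=\int u^\alpha dQ=O(r^{|\alpha|})$. By Taylor expansion,

$$
\Delta=-\sum_{2\le|\alpha|\le\ell}q_\alpha f_\alpha(x)+O(r^\beta).
$$

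Let $\lambda=m\varphi(x)/L\ge L^D$, and define the *cost* of scale $j\ge0$ by

$$
z_j=4^j\max\{1,2^{jD}/\lambda\}.
$$

The costs increase with $j$. Since $\lambda\ge1$, they satisfy $z_0=1$ and $z_iz_j\le z_{i+j}$.

Let $j_0=\lfloor\log_2L\rfloor$, and let $J$ be the largest integer with $r^2z_J\le L^{-4}$. Then $j_0<J\le C\log n$, and

$$
r\le2^{-J}=\tilde O\big(r+(r^2/\lambda)^{1/(D+2)}\big).\tag{2}
$$

From a single block, define for $j_0\le j\le J$

$$
\hat\Delta_j=-\sum_{2\le|\alpha|\le\ell}q_\alpha2^{j|\alpha|}\,\hat c_\alpha(x,2^{-j}),\qquad \hat F_j=\hat c_0(x,2^{-j})-\hat\Delta_j.
$$

Lemma B.3 and $r\le2^{-j}$ give

$$
|\mathbb E\hat\Delta_j-\Delta|\le Cr^22^{-j(\beta-2)},\qquad|\mathbb E\hat F_j-\bar f|\le C2^{-j\beta}.\tag{3}
$$

The same lemma shows that, except with negligible probability,

$$
|\hat\Delta_j|\le Cr^2z_j,\qquad|\hat F_j|\le C4^{-j}z_j,\qquad|\hat F_{j_0}-\bar f|\le c_0/2.
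$$

**Step 3 (a truncated series for the ratio).** Let $I=\{0\}\cup\{j_0+1,\dots,J\}$. Set $V_0=\hat\Delta_{j_0}$ and $U_0=1-\hat F_{j_0}/B$. For $j_0<j\le J$, set

$$
V_j=\hat\Delta_j-\hat\Delta_{j-1},\qquad U_j=-(\hat F_j-\hat F_{j-1})/B.
$$

With $\varrho=1-c_0/(2B)$, clip these variables so that the following bounds always hold:

$$
|V_j|\le CL^2r^2z_j\ \ (j\in I),\qquad|U_0|\le\varrho,\qquad|U_j|\le C4^{-j}z_j\ \ (j\ne0).\tag{4}
$$

Clipping occurs with negligible probability, and the unclipped variables are bounded by a power of $n$. So the means change negligibly, and (3) gives

$$
|\mathbb EV_j|\le Cr^22^{-j(\beta-2)}\ \ (j\in I),\qquad|\mathbb EU_j|\le C2^{-j\beta}\ \ (j\ne0).\tag{5}
$$

Let superscripts denote independent copies from the $L$ blocks. Define

$$
W=1+\frac1B\sum_{t=0}^{L-1}\ \sum_{\substack{i_0,\dots,i_t\in I\\ i_0+\dots+i_t\le J}}V^{(0)}_{i_0}U^{(1)}_{i_1}\cdots U^{(t)}_{i_t}.
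$$

**Step 4 (boundedness).** In every retained term, $z_{i_0}\cdots z_{i_t}\le z_J$. The number $\varrho'=\varrho+C\sum_{j>j_0}4^{-j}$ is bounded away from one for large $n$. By (4),

$$
|W-1|\le C|I|\,L^2r^2z_J\sum_{t\ge0}(\varrho')^t\le C|I|\,L^{-2}\le1.
$$

**Step 5 (the mean).** Take expectations in the series and drop both truncations. The resulting series converges absolutely. Up to negligible terms, its value is

$$
\frac1B\Big(\sum_i\mathbb EV_i\Big)\sum_{t\ge0}\Big(\sum_i\mathbb EU_i\Big)^t=\frac{\mathbb E\hat\Delta_J}{\mathbb E\hat F_J}=\frac\Delta{\bar f}+O\big(r^22^{-J(\beta-2)}\big),
$$

where the last step uses (3).

The terms with $t\ge L$ have negligible sum. To bound the terms with $i_0+\dots+i_t>J$, multiply each by $2^{(\beta-2)(i_0+\dots+i_t-J)}\ge1$. By (5), their absolute sum is at most

$$
2^{-J(\beta-2)}\cdot C|I|r^2\sum_{t\ge0}(\varrho')^t.
$$

Thus $\mathbb E[G_rW]=\bar f\,\mathbb EW=f(x,0)+\tilde O(r^22^{-J(\beta-2)})$. Substituting (2) and removing the conditioning completes the proof. ∎

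### B.3 Completing the Proofs

In each case below, we apply Lemma B.1 to $\hat\mu(dx)=\varphi(x)g(x)\,dx$. The region $|x|>L$ has negligible mass.

**No constraint.** Take $g=g_h$. For $\beta\le2$, the integrated bias is $O(h^\beta)$.

For $\beta>2$, the set $S$ has volume $\tilde O(1)$, and $\varphi(S^c)=\tilde O(1/n)$. On $S$, the function $\varphi\cdot(h^2/(n\varphi))^\gamma$ is at most $C(h^2/n)^\gamma$ if $\gamma\le1$, and at most $1/n$ if $\gamma>1$. Therefore

$$
\int\varphi\,|\mathbb Eg_h-f(\cdot,0)|=\tilde O\big(h^\beta+h^2(h^2/n)^\gamma+h^2/n\big)=\tilde O(n^{-e_\star}).\tag{6}
$$

**The copying constraint.** Let $r=\max\{\rho,h\}$ and $O=\{\varphi<L^{-2}\}$. Take $g=g_r$ outside $O$ and $g=g_h$ on $O$. Proposition B.4 and (6) bound the integrated bias by $\tilde O(n^{-e(s)})$.

To bound $\mathrm{Copy}_\rho$, use $\hat P\le\sum_j\hat\mu_j+\varphi$ and $g\le2G_r\mathbf 1_{O^c}+2G_h\mathbf 1_O$. Expand $G_r$ and $G_h$ over their source index $i$, and consider the training pair $i'$ being counted.

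- Suppose $i'\ne i$. Given all labels, $X_{i'}$ is independent of $X_i$ and has a bounded density. These terms contribute at most $C\rho^d\,\mathbb E\#\{i':|Y_{i'}|\le\rho\}\le Cn\rho^D$ per round. The fallback $\varphi$ obeys the same bound.
- Suppose $i'=i$. The contribution from $O^c$ is zero, because $H_r$ vanishes on the ball of radius $\rho$. The contribution from $O$ is at most $2B\varphi(O)$ per round.

Hence $\mathrm{Copy}_\rho\le CL\big(n\rho^D+L^{-2}\log^{d/2}L\big)\to0$. This proves Theorem 3.2.

**The estimation constraint.** Let $\varepsilon=n^{-a}$, $\varepsilon'=\varepsilon L^{-d}$ and $S'=\{\varphi\ge\varepsilon'\}$. Outside $S'$, take $g=g_h$. On $S'$, let $g(x)$ be $\hat c_0(x,b(x))$ clipped to $[0,2B]$, where

$$
b(x)^D=\frac{L\varphi(x)}{m\varepsilon'^2}.
$$

Then $h\le b(x)\le2/L$ and $L\sigma^2=\varepsilon'^2/\varphi(x)^2\le1$. By Lemma B.3, clipping occurs with negligible probability, and it changes the mean negligibly. Together with (6), the integrated bias is

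$$
\tilde O\big((n\varepsilon^2)^{-\beta/D}+n^{-e_\star}\big).
$$

Lemma B.3 and $\mathbb Eg_h\le2B$ also give

$$
\mathbb E\|\hat\mu-P^\star\|_1\le C\int_{S'}\big(\varepsilon'+\varphi\,b(x)^\beta\big)\,dx+C\varphi(S'^c)=o(\varepsilon).
$$

The last step uses $(1-2a)\beta/D>a$ and the fact that $S'$ has volume $O(\log^{d/2}n)$. This proves Theorem 3.1(b). ∎

## C Proof of Theorem 4.1

### C.1 Upper Bounds

We apply Lemma B.1 to measures restricted to $|x|\le L$. This ball has volume $\tilde O(1)$, and its complement has negligible mass.

**Resampling.** Take $\hat\mu=\sum_iv_i\delta_{X_i}$. Given good labels, its mean has density $\sum_iv_ip(x|Y_i)=p(x|0)+O(h^{\beta\wedge2})$. This gives the exponent $(\beta\wedge2)/k$.

**Smoothing, for $\beta>2$.** Let $b=m^{-1/(2\beta+D-2)}$. Let $\hat\mu$ have density $\hat p_+$, the positive part of

$$
\hat p(x)=\sum_iw_i^0\,b^{-d}K_0((X_i-x)/b).
$$

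Its mass is at most $C$. Condition on good labels, and write $a_0=p(x|0)$ and $N=\hat p(x)-\mathbb E\hat p(x)$. Taylor expansion gives $|\mathbb E\hat p(x)-a_0|\le Cb^\beta$.

For $z=(x,0)$ and $|u|\le2b$, nonnegativity of $p$ and its bounded second derivatives give

$$
p(z+u)\le p(z+u)+p(z-u)\le2a_0+Cb^2.
$$

It follows that

$$
\mathbb EN^2\le\frac{C(a_0+b^2)}{mb^D}=C(a_0+b^2)\,b^{2\beta-2}.
$$

The negative part satisfies $\hat p_-\le(a_0+N)_-+Cb^\beta$, and

$$
(a_0+N)_-\le\min\{|N|,\ N^2/(4a_0)\}.
$$

Use the first bound when $a_0\le b^2$ and the second otherwise. Since $2\beta-2\ge\beta$, both give $\mathbb E\hat p_-\le Cb^\beta$. Hence $|\mathbb E\hat p_+-a_0|\le Cb^\beta$, which gives the exponent $\beta/(2\beta+D-2)$.

### C.2 Lower Bounds

For $\beta\le2$, apply Proposition A.1 with $b=\rho=cn^{-1/k}$. Now let $\beta>2$. Put $\tau=n^{-e_1}L^{-A}$ for a large constant $A$, and put $b=\tau^{1/\beta}$.

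**Step 1 (densities that vanish at the prompt).** Fix smooth, compactly supported probability densities $g_0,g_1$ with disjoint supports, such that $g_1\ge c$ on $[0,1]^d$. For binary $\theta$, let

$$
p_\theta(x|y)=\frac{|y|^2}{2k}\,g_1(x)+\tau\sum_j\theta_j\,\xi(u_j(x,y))+m_\theta(y)\,g_0(x),
$$

where $m_\theta(y)$ normalizes the density. We have $m_\theta\ge\frac14$, and $p_\theta\in\mathcal P_1$ because $B$ is large.

Let $\theta'$ be obtained from $\theta$ by switching $\theta_j$ from $1$ to $0$. Then

$$
P^\star_\theta(A_j)=\mu_0\asymp\tau b^d,\qquad P^\star_{\theta'}(A_j)=0.
$$

Put $\zeta=p_{\theta'}/p_\theta-1$, which has mean zero under $p_\theta$. It vanishes unless $|y|_\infty\le b$ and $x\in A_j\cup\operatorname{supp}g_0$. On $A_j$ it equals $-\tau\xi(u_j)/p_\theta\le0$. On the support of $g_0$ it lies in $[0,C\tau b^d]$.

**Step 2 (the likelihood ratio is rarely small).** On $\mathcal B=\{\zeta<-1/L\}$ we have $x\in A_j$ and $p_\theta\le L\tau$, so $|y|^2\le CL\tau$. Since $e_1\ge2/k$, for large $A$,

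$$
n\,\mathbb P_\theta(Z_1\in\mathcal B)\le Cnb^d(L\tau)^{1+k/2}=o(\mu_0).
$$

On $A_j$ we have $\zeta^2p_\theta\le C\tau^2/(|y|^2+\tau)$. Also

$$
\int_{|y|_\infty\le b}\frac{dy}{|y|^2+\tau}\le CL\big(b^{k-2}+\tau^{k/2-1}\big).
$$

Using $e_1\ge2/k$ and $e_1\ge\beta/(2\beta+D-2)$, we obtain for large $A$

$$
n\,\mathbb E_\theta\zeta^2\le CL\big(n\tau^2b^{D-2}+n\tau^{1+k/2}b^d\big)\le L^{-2}.
$$

Outside $\mathcal B$ we have $|\zeta|\le1/L$, so $(1+\zeta)^{-L}\le1-L\zeta+CL^2\zeta^2$. Moreover, $\mathbb E_\theta[\zeta\mathbf 1_{\mathcal B^c}]=-\mathbb E_\theta[\zeta\mathbf 1_{\mathcal B}]\ge0$. Therefore

$$
\mathbb E_\theta\big[(1+\zeta)^{-L}\mathbf 1_{\mathcal B^c}\big]\le1+C/n.
$$

Let $\Lambda=\prod_i(1+\zeta(Z_i))$. Apply Markov's inequality to $\Lambda^{-L}$ on the event that no observation falls in $\mathcal B$. This gives

$$
\mathbb P_\theta(\Lambda<\tfrac12)\le n\,\mathbb P_\theta(Z_1\in\mathcal B)+C2^{-L}=o(\mu_0).
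$$

**Step 3 (averaging).** Since $0\le\hat P(A_j)\le1$,

$$
\mathrm{err}_{A_j}(\theta')=\mathbb E_\theta[\hat P(A_j)\Lambda]\ge\tfrac12\big(\mu_0-\mathrm{err}_{A_j}(\theta)-o(\mu_0)\big).
$$

The two errors therefore sum to at least $\mu_0/4$. Averaging over $\theta$ and summing over the $\lfloor1/b\rfloor^d$ cubes gives

$$
\mathrm{Gen}\ge c\tau=cn^{-e_1}L^{-A}.\qquad∎
$$
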